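# On the oracle property of the adaptive lasso in misspecified models of fixed dimension: a short proof

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Lu, Goldberg & Fine (2012) showed that the adaptive lasso keeps its oracle property when the regression model is wrong, the target being the least false parameter. We give a short proof of their theorem for generalized linear models with a fixed number of covariates, under their smoothness, identifiability and tuning conditions. The loglikelihood need not be concave. Once the estimator is known to be consistent, one identity for a quadratic form yields the exact zeros and the normal limit together. The proof needs no preliminary rate of convergence for the penalized estimator, no argmax theorem and no auxiliary optimization problem. The same identity proves their theorem for the Cox model under their moment and nondegeneracy conditions, with finite follow-up, an interior least false parameter and a finite score variance made explicit.

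*Some key words:* Adaptive lasso; Least false parameter; Model misspecification; Oracle property; Partial likelihood; Sandwich variance.

## 1. INTRODUCTION

Penalized likelihood is widely used to choose covariates and estimate their effects in one operation. An estimator has the oracle property if it sets the null coefficients to zero with probability tending to one, and estimates the others as though the null set were known (Fan & Li, 2001). For the adaptive lasso, this was proved by Zou (2006) in generalized linear models and by Zhang & Lu (2007) in the proportional hazards model. Lu et al. (2012) removed the assumption that the fitted model is correct. Their target is the least false parameter, and their limiting variance has the sandwich form known from unpenalized estimation (White, 1982; Lin & Wei, 1989; Sasieni, 1993).

Three methods of proof are in common use. The first, used by Knight & Fu (2000), Zou (2006) and Lu et al. (2012), finds the limit of a localized criterion and passes to its maximizer. With adaptive weights the limit is infinite off a subspace, so the passage needs care (Amann & Schneider, 2018), and exact zeros require a further argument. The second, used by Fan & Li (2001) and Wang & Leng (2007), has three stages: establish the root-$n$ rate, use it to exclude the null coordinates, and expand the remaining score equations. The shortest proofs known to us are of this kind and are written for quadratic criteria; see Suzuki & Yoshida (2018, Theorems 1–3) and Ghosh et al. (2026, Theorem 5.1 and Proposition 5.2). The third, the primal–dual witness method, solves the problem restricted to the correct support and then shows that this solution is the unique optimum of the full problem (Zhao & Yu, 2006; Wainwright, 2009; Li et al., 2014; Loh & Wainwright, 2017).

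We replace the three stages of the second method by one computation. Expanding the score at the penalized estimator gives an exact linear equation for the scaled error $u$, with a positive definite matrix $H$. Solve the equations for the non-null coordinates as if the null coordinates were zero, and let $d$ be the difference between $u$ and this solution. Then

$$
d'Hd=\sum_{j\ \mathrm{null}}(r_ju_j-\kappa_j|u_j|),
$$

where the $r_j$ are bounded in probability and the scaled weights $\kappa_j$ diverge. With probability tending to one the right-hand side is nonpositive, so $d=0$. One block of this equation is sparsity, and the other gives asymptotic normality. The root-$n$ rate comes out as a consequence.

The comparison vector and the residuals $r_j$ are borrowed from the witness method, and the final inequality is the familiar monotonicity argument for uniqueness. The saving comes from evaluating $H$ and the non-null scores at the estimator itself. The comparison vector is then explicit even for a nonquadratic, nonconcave criterion, and it never has to be shown to maximize anything. We have not seen the argument arranged in this way. The theorems are stated in §§ 2 and 3 and proved in the Appendix, where the required facts about the unpenalized estimators are also derived.

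## 2. THE ORACLE PROPERTY FOR MISSPECIFIED GENERALIZED LINEAR MODELS

Let $V_i=(X_i,Y_i)$ $(i=1,\dots,n)$ be independent copies of $V=(X,Y)$, where $X$ has fixed dimension $p$. The working model assigns to $Y$ the conditional density $f\{y;g(x'\beta)\}$, with $\beta\in\mathcal B\subset\mathbb R^p$, and need not contain the true density. Put $\ell(v;\beta)=\log f\{y;g(x'\beta)\}$ and $L_n(\beta)=\sum_{i=1}^n\ell(V_i;\beta)$. Dots denote derivatives in $\beta$.

Let $\tilde\beta$ be any measurable maximizer of $L_n$ over $\mathcal B$. For $\gamma>0$ and $\lambda_n>0$, the adaptive lasso estimator $\hat\beta$ is any measurable maximizer over $\mathcal B$ of

$$
Q_n(\beta)=L_n(\beta)-\lambda_n\sum_{j=1}^p|\tilde\beta_j|^{-\gamma}|\beta_j|. \tag{1}
$$

A weight is infinite when $\tilde\beta_j=0$, and we take $\infty\times0=0$. The assumptions are as follows.

*Condition 1.* The set $\mathcal B$ is compact, and $\ell(v;\cdot)$ is continuous on it.

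*Condition 2.* The function $m(\beta)=E\{\ell(V;\beta)\}$ attains its maximum over $\mathcal B$ at a single point $\beta^*$, which is an interior point.

*Condition 3.* The function $\ell(v;\cdot)$ has two derivatives, and the entries of $\ell$, $\dot\ell\dot\ell'$ and $\ddot\ell$ are bounded in absolute value, uniformly on $\mathcal B$, by an integrable function of $v$.

*Condition 4.* The matrix $J=-E\{\ddot\ell(V;\beta^*)\}$ is positive definite.

*Condition 5.* Near $\beta^*$, the third partial derivatives of $\ell(v;\cdot)$ exist and are bounded in absolute value by an integrable function of $v$.

These are Conditions 1–5 of Lu et al. (2012), whose matrix $A^{(1)}$ is $-J$. We have left out their integrability assumptions on the true log densities and their assumption that $B=E\{\dot\ell(V;\beta^*)\dot\ell(V;\beta^*)'\}$ is nonsingular, since the proof does not use them.

Order the coordinates so that the least false parameter satisfies $\beta^*_j\ne0$ for $j\le p_1$ and $\beta^*_j=0$ for $j>p_1$. On $p$-vectors and $p\times p$ matrices, the subscripts 1 and 2 refer to these two blocks, either of which may be empty, and the subscript $j$ refers to a single coordinate.

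**THEOREM 1** (Lu et al., 2012). *Suppose that Conditions 1–5 hold, that $n^{-1/2}\lambda_n\to0$ and that $n^{(\gamma-1)/2}\lambda_n\to\infty$. Then*

$$
\mathrm{pr}(\hat\beta_2=0)\to1,\qquad n^{1/2}(\hat\beta_1-\beta_1^*)\to N(0,\,J_{11}^{-1}B_{11}J_{11}^{-1})\ \text{ in distribution.} \tag{2}
$$

In particular, $\hat\beta$ and $\beta^*$ have the same support with probability tending to one. Whether this is also the support of a true regression parameter is a separate question, which does not involve the penalty; see Lu et al. (2012, Corollary 1).

## 3. THE ORACLE PROPERTY FOR THE MISSPECIFIED COX MODEL

Now let $V=(X,Y,\Delta)$, where $Y\ge0$ is the observed time and $\Delta$ is the failure indicator. Follow-up ends at a finite time $\tau$, so that $Y\le\tau$, and $\mathrm{pr}(Y\ge\tau)>0$. Write $F(t)=\mathrm{pr}(Y\le t,\Delta=1)$; integrals in $t$ are over $[0,\tau]$. With $x^{\otimes0}=1$, $x^{\otimes1}=x$ and $x^{\otimes2}=xx'$, put

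$$
S^{(k)}(\beta,t)=n^{-1}\sum_{i=1}^nI(Y_i\ge t)\exp(\beta'X_i)X_i^{\otimes k},\qquad s^{(k)}(\beta,t)=E\{S^{(k)}(\beta,t)\}.
$$

The log partial likelihood (Cox, 1972) and its population version are

$$
L_n(\beta)=\sum_{i=1}^n\Delta_i\{\beta'X_i-\log S^{(0)}(\beta,Y_i)\},\qquad m(\beta)=E[\Delta\{\beta'X-\log s^{(0)}(\beta,Y)\}].
$$

Define $\tilde\beta$ and $\hat\beta$ from this $L_n$ as in § 2, where $\mathcal B$ need no longer be compact. The least false parameter $\beta^*$ maximizes $m$ over $\mathcal B$. Omitting the argument $\beta$ when it equals $\beta^*$, let

$$
e(t)=\frac{s^{(1)}(t)}{s^{(0)}(t)},\qquad \Sigma(t)=\frac{s^{(2)}(t)}{s^{(0)}(t)}-e(t)^{\otimes2},\qquad h(V,t)=\frac{I(Y\ge t)\exp(\beta^{*\prime}X)\{X-e(t)\}}{s^{(0)}(t)},
$$

and set

$$
J=\int\Sigma(t)\,dF(t),\qquad W=\Delta\{X-e(Y)\}-\int h(V,t)\,dF(t),\qquad B=E(W^{\otimes2}).
$$

We take $m$ and $B$ to be finite and $\beta^*$ to be interior to $\mathcal B$. Lu et al. (2012) leave these requirements, and the ending of follow-up at $\tau$, implicit in their definitions. Their Conditions 8 and 9, which come from Sasieni (1993), are the next two.

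*Condition 6.* For each $\beta\in\mathcal B$, the variable $\exp(\beta'X)$ is integrable.

*Condition 7.* No vector $\alpha\ne0$ and nonincreasing function $\phi$ satisfy both $\Delta\{\alpha'X-\phi(Y)\}=0$ almost surely and, for $F$-almost every $t<\tau$, $\alpha'XI(Y\ge t)\le\phi(t)$ almost surely.

**THEOREM 2** (Lu et al., 2012). *In the setting of this section, suppose that Conditions 6 and 7 hold, that $n^{-1/2}\lambda_n\to0$ and that $n^{(\gamma-1)/2}\lambda_n\to\infty$. Then $\tilde\beta$ and $\hat\beta$ exist with probability tending to one, and (2) holds with the present $J$ and $B$.*

The treatment of the penalty is identical in the two theorems. The proof of Theorem 2 consists only in checking classical properties of the unpenalized partial likelihood (Lin & Wei, 1989; Sasieni, 1993), which Lu et al. quote. We claim no simplification of those properties, and derive them to show that no further assumption on the covariates is needed.

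## 4. REMARKS

Global maximality of $\hat\beta$ is used only to obtain consistency. After that, the proof uses only the vanishing of the ordinary partial derivatives of $Q_n$ in the coordinates where $\hat\beta_j\ne0$. Both theorems therefore hold also for every consistent sequence of local maximizers at which $Q_n$ is finite.

Lu et al. (2012, § 5) expected a similar result for the smoothly clipped absolute deviation penalty of Fan & Li (2001), and the identity (A3) supplies it. Replace the penalty in (1) by $n\sum_jP_n(|\beta_j|)$, where $P_n(0)=0$ and the derivative $\dot P_n$ is continuous and nonincreasing, equals $\nu_n$ on $[0,\nu_n]$ and vanishes beyond a fixed multiple of $\nu_n$. Suppose that $\nu_n\to0$ and $n^{1/2}\nu_n\to\infty$. The penalty at $\beta^*$ is $o(n)$, so any global maximizer is consistent by property (a) of the Appendix. The identity holds with $\kappa_j=n^{1/2}\dot P_n(|\hat\beta_j|)\ge0$, and, with probability tending to one, $\kappa_j=0$ for $j\le p_1$. It gives $d'Hd\le\|r\|\,\|d\|$, whence $u_2=O_p(1)$. Thus $\kappa_j=n^{1/2}\nu_n$ for $j>p_1$ with probability tending to one, and a second use of the identity gives $d=0$. So (2) holds for this penalty under the model conditions of either theorem.

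All these statements concern a fixed dimension and a fixed distribution of the data. They do not assert uniformity in the parameter, which fails even in the linear model (Amann & Schneider, 2018).

## APPENDIX

Limits of random quantities are in probability unless stated otherwise. Relations between quantities depending on $n$ are asserted on events whose probability tends to one.

*Proof of Theorem 1.* The first step records three standard facts about $L_n$. The second finds the size of the weights and shows that $\hat\beta$ is consistent. The third proves both assertions in (2).

*Step 1.* Let $Z=n^{-1/2}\dot L_n(\beta^*)$, and let $b=b_n$ be any random sequence in $\mathcal B$. Then:

(a) if $L_n(b)\ge L_n(\beta^*)-o_p(n)$, then $b\to\beta^*$;

(b) if $b\to\beta^*$, then $n^{-1/2}\dot L_n(b)=Z-H(b)\,n^{1/2}(b-\beta^*)$ for a symmetric matrix $H(b)\to J$;

(c) $Z\to N(0,B)$ in distribution.

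Property (a) is the argument of Wald (1949). For a function that is continuous in a parameter ranging over a compact set and has an integrable envelope, the mean is continuous and sample means converge to it uniformly (Newey & McFadden, 1994, Lemma 2.4). Hence $m(b)\ge m(\beta^*)-o_p(1)$. By compactness and Condition 2, $m$ is bounded away from $m(\beta^*)$ outside each neighbourhood of $\beta^*$, so $b\to\beta^*$.

For (b), take

$$
H(b)=-n^{-1}\int_0^1\ddot L_n\{\beta^*+x(b-\beta^*)\}\,dx. \tag{A1}
$$

By Condition 5 this differs by $O_p(1)\|b-\beta^*\|$ from $-n^{-1}\ddot L_n(\beta^*)$, which tends to $J$ by the law of large numbers. Property (c) is the central limit theorem, since Conditions 2 and 3 give $E\{\dot\ell(V;\beta^*)\}=\dot m(\beta^*)=0$.

*Step 2.* By (a), $\tilde\beta\to\beta^*$. Its score therefore vanishes, and (b) and (c) give $n^{1/2}(\tilde\beta-\beta^*)=H(\tilde\beta)^{-1}Z=O_p(1)$. The scaled weights $\kappa_j=n^{-1/2}\lambda_n|\tilde\beta_j|^{-\gamma}$ thus satisfy

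$$
\kappa_j\to0\quad(j\le p_1),\qquad \kappa_j=n^{(\gamma-1)/2}\lambda_n|n^{1/2}\tilde\beta_j|^{-\gamma}\to\infty\quad(j>p_1). \tag{A2}
$$

Since $L_n(\hat\beta)\ge Q_n(\hat\beta)\ge Q_n(\beta^*)=L_n(\beta^*)-o_p(n^{1/2})$, property (a) also gives $\hat\beta\to\beta^*$.

*Step 3.* Put $u=n^{1/2}(\hat\beta-\beta^*)$, $\psi=n^{-1/2}\dot L_n(\hat\beta)$ and $H=H(\hat\beta)$. By (b), $H$ is positive definite and $Hu=Z-\psi$. Wherever $\hat\beta_j\ne0$, differentiating (1) in $\beta_j$ gives $\psi_j=\kappa_j\,\mathrm{sign}(\hat\beta_j)$. Hence $\psi_1\to0$, by consistency and (A2). For $j>p_1$ we have $u_j\psi_j=\kappa_j|u_j|$, both sides being zero if $\hat\beta_j=0$. Define

$$
a=H_{11}^{-1}(Z_1-\psi_1),\qquad r=Z_2-H_{21}a,\qquad d=\begin{pmatrix}u_1-a\\u_2\end{pmatrix},
$$

with the entries of $r$ indexed by $j>p_1$. Then $a=J_{11}^{-1}Z_1+o_p(1)$ and $r=O_p(1)$. The two blocks of $Hd$ are $0$ and $r-\psi_2$, so

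$$
d'Hd=\sum_{j>p_1}(r_ju_j-\kappa_j|u_j|). \tag{A3}
$$

By (A2), $\kappa_j\ge|r_j|$ for all $j>p_1$. The right-hand side of (A3) is then nonpositive, and so $d=0$. That is,

$$
\hat\beta_2=0,\qquad n^{1/2}(\hat\beta_1-\beta_1^*)=a=J_{11}^{-1}Z_1+o_p(1),
$$

and (2) follows from (c). $\square$

*Proof of Theorem 2.* Steps 2 and 3 use only (a)–(c), the positive definiteness of $J$ and the fact that $\beta^*$ is interior. It suffices to verify these properties for the partial likelihood and to show that the maximizers exist. Below, $C$ denotes a finite constant that may change from line to line.

Condition 6, applied at the vertices of a small cube centred at $\beta^*$, gives $E\{\exp(\beta^{*\prime}X+\epsilon\|X\|)\}<\infty$ for some $\epsilon>0$. So $(1+\|X\|)^3\exp(\beta'X)$ has an integrable envelope for $\beta$ near $\beta^*$. Since $s^{(0)}(t)\ge s^{(0)}(\tau)>0$, the functions $e$ and $\Sigma$ are bounded.

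*Positive definiteness.* The matrix $\Sigma(t)$ is the covariance of $X$ after reweighting by $I(Y\ge t)\exp(\beta^{*\prime}X)$. If $\alpha'J\alpha=0$ with $\alpha\ne0$, then $\alpha'X$ is almost surely constant on $\{Y\ge t\}$ for $F$-almost every $t$. These events are nested and contain $\{Y\ge\tau\}$, so the constant $c$ is common to all of them. Their union is a countable union and contains $\{\Delta=1\}$ up to a null set. Changing the sign of $\alpha$ if necessary, we may take $c\ge0$, and then $\phi\equiv c$ contradicts Condition 7.

*Property (b).* The Glivenko–Cantelli theorem with integrable weights gives $\sup_t\|S^{(k)}(t)-s^{(k)}(t)\|\to0$ for $k=0,1,2$. The envelope gives $\sup_t\|S^{(k)}(\beta,t)-S^{(k)}(t)\|\le O_p(1)\|\beta-\beta^*\|$, uniformly near $\beta^*$. Now $-n^{-1}\ddot L_n(\beta)=\int\Sigma_n(\beta,t)\,dF_n(t)$, where $F_n$ is the empirical version of $F$ and $\Sigma_n$ is formed from the $S^{(k)}$ as $\Sigma$ is from the $s^{(k)}$. Since $\int\Sigma\,dF_n\to J$,

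$$
\sup_{\|\beta-\beta^*\|\le\delta}\|n^{-1}\ddot L_n(\beta)+J\|\to0\quad\text{whenever }\delta=\delta_n\to0. \tag{A4}
$$

This proves (b), with $H(b)$ as in (A1).

*Property (a).* We use the usual concavity argument (Hjort & Pollard, 1993), together with $Z=O_p(1)$, which is proved independently below. The function $L_n$ is concave on $\mathbb R^p$, because $\Sigma_n$ is a covariance matrix. Given $0\le\eta=o_p(1)$, let $\delta=(\eta+n^{-1})^{1/4}$. By (A4), there is a constant $c_0>0$ such that, on the sphere $\|\beta-\beta^*\|=\delta$,

$$
n^{-1}\{L_n(\beta)-L_n(\beta^*)\}\le\|Z\|\delta^3-c_0\delta^2<-\delta^4\le-\eta.
$$

The closed convex set $\{\beta:L_n(\beta)\ge L_n(\beta^*)-n\eta\}$ contains $\beta^*$ and misses the sphere, so it lies inside the sphere. This proves (a). It also confines each maximization in Step 2 to a compact subset of $\mathcal B$, on which the criterion is upper semicontinuous, so the maximizers exist.

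*Property (c).* We have $E\{h(V,t)\}=0$ for each $t$, so $E(W)=\dot m(\beta^*)=0$. With $\bar h(t)=n^{-1}\sum_ih(V_i,t)$, direct calculation gives

$$
n^{-1}\sum_{i=1}^nW_i-n^{-1}\dot L_n(\beta^*)=\int\bar h\left(\frac{s^{(0)}}{S^{(0)}}-1\right)dF_n+\int\bar h\,d(F_n-F)\equiv\rho_1+\rho_2.
$$

By the central limit theorem, it remains to show that $\rho_1$ and $\rho_2$ are $o_p(n^{-1/2})$.

We first obtain a moment bound. Let $R=(1+\|X\|)\exp(\beta^{*\prime}X)$ and $K=\sup_t\|e(t)\|$, so that $\|h(V,t)\|\le CRI(Y\ge t)$. If $\|X\|>2K+1$ and $\beta^{*\prime}X>0$, projection on the direction of $X$ shows that

$$
RF(Y)\le C\left\|\int h(V,t)\,dF(t)\right\|\le C(\|W\|+\|X\|+K).
$$

Otherwise $\exp(\beta^{*\prime}X)\le C$. In both cases $RF(Y)\le C\{\|W\|+(1+\|X\|)\exp(\beta^{*\prime}X/2)\}$, which is square integrable. The envelope also gives $E(R^{2q-2})<\infty$ for some $q\in(3/2,2)$. By the Cauchy–Schwarz inequality,

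$$
\int E\{R^qI(Y\ge t)\}\,dF(t)=E\{R^qF(Y)\}<\infty. \tag{A5}
$$

We shall apply, coordinate by coordinate, the inequality of von Bahr & Esseen (1965): real martingale differences $\zeta_i$ satisfy $E|\sum_i\zeta_i|^q\le2\sum_iE|\zeta_i|^q$ for $1\le q\le2$.

For $\rho_1$, let $D(t)=|S^{(0)}(t)-s^{(0)}(t)|+\|S^{(1)}(t)-s^{(1)}(t)\|$. Since $\|\bar h\|\le CD$ and $\sup_tD(t)\to0$,

$$
\|\rho_1\|\le C\int D^2\,dF_n\le Cn^{-1}\sum_{l=1}^n\Delta_lD(Y_l)^q.
$$

Observation $l$ contributes at most $C(1+R_l)/n$ to $D(Y_l)$. These contributions add at most $Cn^{-1}\{n^{-1}\sum_l(1+R_l)\}^q=O_p(n^{-1})$ to the bound. Given $V_l$, the other contributions are independent and centred, so by the inequality and (A5) they add at most $Cn^{1-q}$ in expectation. Hence $\rho_1=O_p(n^{1-q})=o_p(n^{-1/2})$.

Finally, $\rho_2=n^{-2}\sum_{i,l}\xi_{il}$, where $\xi_{il}=\Delta_lh(V_i,Y_l)-\int h(V_i,t)\,dF(t)$. The diagonal contributes $O_p(n^{-1})$, because $\|\xi_{ii}\|\le CR_i$. For $i\ne l$, the term $\xi_{il}$ has mean zero given either $V_i$ or $V_l$, and has a finite $q$th moment by (A5). As usual for a degenerate $U$-statistic, the sums $\sum_{i<l}(\xi_{il}+\xi_{li})$ are martingale differences in $l$, and each is a sum of independent centred terms given $V_l$. Two applications of the inequality give $E\|\sum_{i\ne l}\xi_{il}\|^q\le Cn^2$. Therefore $\rho_2=O_p(n^{2/q-2})=o_p(n^{-1/2})$, which proves (c). $\square$
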